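# Trend Estimation in Generalised Linear Models Driven by Persistent Latent Processes: Lower Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a linear trend can be estimated in Poisson and gamma generalised linear models (GLMs) with canonical link and a multiplicative latent AR(1) process. The autoregressive parameter $\rho\in(0,1)$ may depend on the sample size $n$, and the other parameters lie in a compact set. Under a log-normal latent process, the GLM estimator is rate optimal for every $\rho$, and no estimator is consistent uniformly in $\rho$. Under a gamma latent process, the GLM estimator misses the optimal rate whenever $n^{-4/3}\ll1-\rho\ll1$. We find that rate for every $\rho$ and attain it without knowing $\rho$. Its worst value is $n^{-1/6}$, reached at $1-\rho\asymp n^{-4/3}$. For gamma responses the target is the slope divided by the intercept, and the lower bound under the gamma latent process assumes latent variance below one. For Poisson responses with a gamma latent process, we also obtain the exact local minimax constant for $n^{-4/3}\ll1-\rho\ll1$.

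## 1 Introduction

Regression for counts with a stationary latent factor goes back to Zeger (1988). Davis, Dunsmuir and Wang (2000) and Davis and Wu (2009) showed that the GLM estimator, computed as though the factor were absent, is asymptotically normal. Barreto-Souza and Chan (2026) extended this theory to
$$Y_t\mid\nu_t\sim \mathrm{EF}(\mu_t\nu_t,\phi),\tag{1}$$
an exponential family with mean $\mu_t\nu_t$ and dispersion $\phi$. Their latent processes include the log-normal AR(1) process (LNAR) and the gamma AR(1) process (GAR) of Sim (1990), which Barreto-Souza and Ombao (2022) had used for counts.

Both applications in Barreto-Souza and Chan (2026) contain the trend covariate $t/n$, and all LNAR and GAR estimates of $\rho$ lie between 0.86 and 0.93. Such persistence is costly. For the measles series, the standard error of the trend rises from a naive 0.057 to 0.981 under LNAR and 0.946 under GAR. For the varve series, the trend ceases to be significant. We ask how much of this loss is unavoidable.

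Related work on roots near unity includes Canjels and Watson (1997) and Xiao (2001) for trends in linear models, and Barreto-Souza and Chan (2024) and Anne et al. (2026) for directly observed count and affine processes. The closest results concern the volatility of a diffusion observed with noise. Gloter and Jacod (2001) found the rate $n^{-1/4}$ and the factor 8 that reappear below; see also Reiß (2011) and Ogihara (2018). The lower bounds in these three papers assume Gaussian noise and a volatility that does not depend on the state, and both assumptions fail in (1). Our estimators borrow second differences of block sums, as used by Stoltenberg, Mykland and Zhang (2022), and the blockwise spectral weighting of Reiß (2011) and Bibinger et al. (2014).

Put $\varepsilon=1-\rho$ and define two rates by
$$r_L^2=\frac1n+\frac1{n\varepsilon+(n\varepsilon)^{-1}},\qquad r_G^2=\frac1n+\frac1{n\sqrt\varepsilon+(n\varepsilon)^{-1}}.$$
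For the trend parameter of the Poisson and gamma models in Section 2, we prove the following.

(i) Under LNAR, the optimal rate is $r_L$, and the GLM estimator attains it.

(ii) Under GAR, the error of the GLM estimator is still of exact order $r_L$, but another estimator attains $r_G$ without knowing $\rho$. At $\rho=1-c/n$, the first is inconsistent and the second converges at rate $n^{-1/4}$.

(iii) Under GAR, no estimator improves on $r_G$, even if $\rho$ is known. Hence the best rate valid for all $\rho$ is $n^{-1/6}$. For gamma responses this assumes latent variance $\sigma^2<1$; the varve estimate is 0.345.

(iv) For Poisson responses under GAR, we find the exact local minimax risk when $n^{-4/3}\ll\varepsilon\ll1$.

Section 2 specifies the models. Section 3 proves the lower bounds, and Section 4 gives estimators that attain them. Section 5 derives the exact constant, and Section 6 concludes.

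## 2 Model specification

Given $\{\nu_t\}$, the responses $Y_1,\dots,Y_n$ are independent with means $\lambda_t=\mu_t\nu_t$, where $\mu_t=\mu(u_t)$, $u_t=t/n$ and $\mu(u)=e^\alpha h_\theta(u)$. We consider two families with their canonical links.

- **Poisson responses.** Here $\mu(u)=\exp(\beta_0+\beta_1u)$, so $\alpha=\beta_0$, $\theta=\beta_1$ and $h_\theta(u)=e^{\theta u}$.
- **Gamma responses**, with conditional variance $\phi\lambda_t^2$. Here $\mu(u)=1/(\beta_0+\beta_1u)$, so $\alpha=-\log\beta_0$, $\theta=\beta_1/\beta_0$ and $h_\theta(u)=1/(1+\theta u)$.

The target is $\theta$. The vector $(\alpha,\theta,\sigma^2,\phi)$ lies in a product $\mathcal K$ of compact intervals, with $\sigma^2,\phi>0$, and with $\theta>-1$ for gamma responses. We write $\Theta$ for the range of $\theta$. The latent process is one of the following.

**Log-normal AR(1).** The process $\log\nu_t$ is a stationary Gaussian AR(1) with parameter $\rho$ and marginal $N(-\sigma^2/2,\sigma^2)$.

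**Gamma AR(1).** The process $\nu_t$ is a stationary reversible Markov chain whose marginal is gamma with shape and rate $k=1/\sigma^2$. Given $\nu_t$, for $j\ge1$,
$$\nu_{t\pm j}=\tfrac12\sigma^2(1-\rho^j)W,\qquad W\sim\chi^2_{2k}(a^2),\qquad a^2=\frac{2\rho^j\nu_t}{\sigma^2(1-\rho^j)},\tag{2}$$
where $a^2$ is the noncentrality. The orthogonal polynomial of degree $i$ for the marginal is an eigenfunction of the transition operator with eigenvalue $\rho^i$ (Sim, 1990; Gouriéroux and Jasiak, 2006).

Constants $c,C>0$ depend only on $\mathcal K$ and on quantities declared fixed. Asymptotic statements hold along arbitrary sequences in $\mathcal K\times(0,1)$. They are therefore uniform, and we pass to subsequences freely.

The cumulants of $W$ in (2) are $O(1+a^2)$, so $\|W-a^2\|_p\le C_p(1+a)$ for all $p\ge1$. Under GAR, the martingale differences $\xi_t=\nu_t-1-\rho(\nu_{t-1}-1)$ thus satisfy
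$$E(\xi_t^2\mid\nu_{t-1})=\sigma^2\varepsilon(2\rho\nu_{t-1}+\varepsilon),\qquad E(|\xi_t|^p\mid\nu_{t-1})\le C_p\{\varepsilon(1+\nu_{t-1})\}^{p/2}.\tag{3}$$

**Remark 2.1.** For small $\varepsilon$, $\mathrm{Var}(\lambda_{t+1}\mid\lambda_t)$ is close to $2\sigma^2\varepsilon\lambda_t^2$ under LNAR and to $2\sigma^2\varepsilon\mu_t\lambda_t$ under GAR. Only in the second case do the local fluctuations of $\lambda_t$ carry information about $\mu_t$. This is the source of the gap between the two rates.

**Lemma 2.2.** *Under GAR, let $\varepsilon\to0$, $m=\varepsilon^{-1/2}$ and $Z_t=\{2\nu_t/(\sigma^2\varepsilon)\}^{1/2}$. For $|j|\le Cm$,*
$$E(|Z_{t+j}-Z_t|^p\mid Z_t)^{1/p}\le C_p(\sqrt m+Z_t/m).\tag{4}$$
*If the numbers $a_j$, $|j|\le Cm$, sum to zero, then*
$$E\Big(\sum_ja_jZ_{t+j}\Big)^2=\sum_i\Big(\sum_{j\ge i}a_j\Big)^2+o(m)\Big(\sum_j|a_j|\Big)^2.\tag{5}$$

*Proof.* By (2), for $j\neq0$,
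$$Z_{t+j}-Z_t=\{(1-\rho^{|j|})/\varepsilon\}^{1/2}(\sqrt W-a)-(1-\rho^{|j|/2})Z_t.$$
All moments of $\sqrt W-a$ are bounded uniformly in $a$, which gives (4). Moreover, $\sqrt W-a$ converges in law to $N(0,1)$ as $a\to\infty$, and here $a^2\ge cm\nu_t$. Hence $E(Z_{t+j}-Z_t)^2=|j|+o(m)$ uniformly. The left side of (5) equals $-\frac12\sum_{i,j}a_ia_jE(Z_{t+i}-Z_{t+j})^2$, and (5) follows. ∎

## 3 Lower bounds for the trend

For $g\in C^1[0,1]$, write $g_t=g(u_t)$. Let $I_n(g)$ be the Fisher information in $Y=(Y_1,\dots,Y_n)$ about $\tau$, at $\tau=0$, when $\mu_t$ is replaced by $\mu_te^{\tau g_t}$.

The observed score is a conditional expectation of the complete-data score. We subtract from the latter a divergence whose conditional expectation is zero, and choose it to cancel most of the variance. Integration by parts is used in a related way by Gobet (2001). Identity (6) below is the finite-dimensional form of a standard identity of Malliavin calculus.

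**Theorem 3.1.** *Assume GAR, with $\sigma^2<1$ throughout $\mathcal K$ if the responses are gamma.*

*(a) For all $n$ and $\rho$, $I_n(g)\le C\|g\|_{C^1}^2\,r_G^{-2}$.*

*(b) For Poisson responses and fixed $g$, if $\varepsilon\to0$ and $n^{4/3}\varepsilon\to\infty$, then*
$$I_n(g)\le n\sqrt\varepsilon\,\Big\{\frac{\sqrt{2\sigma^2}}8\int_0^1g(u)^2\sqrt{\mu(u)}\,du+o(1)\Big\}.$$

*Proof.* Take $\|g\|_{C^1}\le1$. The score is $E(S\mid Y)$, where $S=\sum g_t(Y_t-\lambda_t)$ for Poisson responses and $S=\phi^{-1}\sum g_t(Y_t/\lambda_t-1)$ for gamma responses. Thus $I_n(g)\le ES^2\le Cn$. This proves (a) if $\varepsilon$ is bounded below or $n^2\varepsilon$ is bounded above. We may therefore assume that $m=\varepsilon^{-1/2}\to\infty$ and $m/n\to0$.

*Step 1: a variational bound.* Take $Z_t$ from Lemma 2.2 and put $\kappa_t=(2\sigma^2\varepsilon\mu_t)^{1/2}\asymp1/m$, so that $\lambda_t=\kappa_t^2Z_t^2/4$. By (2), the density $f$ of $Z=(Z_1,\dots,Z_n)$ satisfies
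$$\log f(z)=\text{const}+(k-\tfrac12)\log(z_1z_n)-\frac\varepsilon2z_1^2-\frac12\sum_{t<n}(z_{t+1}-\sqrt\rho z_t)^2+\sum_{t<n}\Lambda(\sqrt\rho z_tz_{t+1}).$$
Here $\Lambda(x)=\log\{\sqrt xe^{-x}\mathcal I_{k-1}(x)\}$, with $\mathcal I$ the modified Bessel function. Its expansions at zero and infinity give
$$|x\Lambda'(x)|+|x^2\Lambda''(x)|\le C/(1+x).$$

Let $\eta_t$ and $\eta_t'$ be the first two derivatives in $Z_t$ of the conditional log-density of $Y_t$. Then
$$2S=\sum_t g_tZ_t\eta_t,\qquad E(\eta_t\mid Z)=0,\qquad E(\eta_t^2\mid Z)=-E(\eta_t'\mid Z).$$
For gamma responses the last quantity is $4/(\phi Z_t^2)$. For Poisson responses,
$$\eta_t=\frac{2(Y_t-\lambda_t)}{Z_t},\qquad-\eta_t'=\kappa_t^2\zeta_t,\qquad\zeta_t=\frac{1+Y_t/\lambda_t}2,\qquad E(\zeta_t\mid Z)=1.$$

Let $\ell$ be the joint log-density of $(Z,Y)$, and let $\partial_t=\partial/\partial Z_t$. Consider a field $v_t=g_tG_t(Z,Y)$ that is smooth in $Z$, grows polynomially together with its derivatives, and vanishes when $Z_t$ is near zero. Put
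$$\mathcal Dv=\sum_t(\partial_tv_t+v_t\partial_t\ell).$$
Integration by parts has no boundary terms. It gives $E(\mathcal Dv\mid Y)=0$ and $E(S\,\mathcal Dv)=-E(v\cdot\nabla S)$. Applied twice, it gives
$$E(\mathcal Dv)^2=E\Big\{\sum_{s,t}\partial_sv_t\,\partial_tv_s-v^\top\nabla^2\ell\,v\Big\}.\tag{6}$$
Jensen's inequality now yields $4I_n(g)\le E(2S-\mathcal Dv)^2=T_1+T_2+T_3+T_4$, where
$$T_1=\sum_tg_t^2E\{-\eta_t'(Z_t-G_t)^2\},\qquad T_2=2\sum_tg_t^2E(G_t\eta_t),$$
$$T_3=-E(v^\top\nabla^2\log f\,v),\qquad T_4=\sum_{s,t}g_sg_tE(\partial_sG_t\,\partial_tG_s).$$

*Step 2: the field.* Fix smooth, even, compactly supported functions $K$ and $L$ with $\int K=1$. For gamma responses take $L=0$. Set
$$c_{tj}=\frac{K(\kappa_tj)}{\sum_iK(\kappa_ti)},\qquad b_{tj}=\kappa_tL(\kappa_tj).$$
These coefficients are $O(1/m)$ and vanish for $|j|>w$, where $w\asymp m$ is an integer.

Let $z_0=m^{1/2+\gamma}$ and $\pi_m=(z_0/m)^{2k}$. Choose $\gamma>0$ so small that $m^{2\gamma}\pi_m\to0$. For gamma responses we also require $m\pi_m\to0$, which is possible because $k>1$.

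Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Put $\chi_t=\chi(4Z_t/z_0)$, $e_t=\chi_t\eta_t/\kappa_t^2$ and $F(x)=x\chi(x/z_0)$, so that $|F'|\le C$. For $w<t\le n-w$ define
$$M_t=\sum_j(c_{tj}Z_{t+j}+b_{tj}e_{t+j}).$$
For other $t$, let $M_t$ equal its value at the nearest such index. Finally take $G_t=\chi_tF(M_t)$. We write $M_t^\circ$ for $M_t$ with the term containing $e_t$ deleted, so $M_t^\circ$ does not involve $Y_t$.

*Step 3: localisation.* For Poisson responses, the $e_t$ are independent and centred given $Z$, with variances at most $\kappa_t^{-2}$. For $p\ge2$,
$$E(|e_t|^p\mid Z)\le C_p\chi_t(\lambda_t+\lambda_t^{p/2})(\kappa_t^2Z_t)^{-p}\le C_pm^{3p/2-1}.$$
By Rosenthal's inequality, a sum of $O(m)$ of the $e_t$ with coefficients $O(1/m)$ has $L^p$ norm $O(\sqrt m)$.

Let $\mathcal G_t$ be the event that $M_t^\circ$, and all $Z_s$ and $M_s$ with $|s-t|\le2w$, lie within $z_0/8$ of $Z_t$. The preceding bound and (4) show that $P(\mathcal G_t^c)$ decays faster than every power of $m$. Each local integrand below has $L^2$ norm bounded by a power of $m$, so $\mathcal G_t^c$ may be ignored.

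On $\mathcal G_t$ there are two possibilities for the indices $|s-t|\le2w$. If $Z_t<3z_0/8$, then all $M_s<z_0/2$. Otherwise all $\chi_s=1$. In both cases $G_s=F(M_s)$, their first derivatives agree, and $0\le G_t\le2Z_t$.

Let $\mathcal A_t$ be the event that $Z_s\ge2z_0$ for all $|s-t|\le2w$. Then $P(\mathcal A_t^c)\le C\pi_m$. On $\mathcal G_t\cap\mathcal A_t$ we have $G_s=M_s$, and on $\mathcal G_t\cap\mathcal A_t^c$ we have $Z_t\le3z_0$.

*Step 4: the four terms.* We bound the summands at distance more than $3w$ from both ends of the sample. The same arguments bound each of the other $O(m)$ summands by $O(1/m)$. Norms of functions are taken in $L^2(\mathbb R)$.

*The term $T_1$.* For gamma responses, $G_t$ depends only on $Z$. By (4),
$$E\{-\eta_t'(Z_t-G_t)^2\}\le C\pi_m+CmE(Z_t^{-2})+O(m^{-2})=O(1/m),$$
because $E(Z_t^{-2})=O(m^{-2})$ when $k>1$.

For Poisson responses, $\mathcal A_t^c$ contributes $O(\kappa_t^2z_0^2\pi_m)=o(1/m)$. On $\{Z_t\ge z_0/8\}$ we have $1/\lambda_t\le Cm^{1-2\gamma}$. On that event, therefore,
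$$E\{\zeta_t(M_t-M_t^\circ)^2\mid Z\}+E(\zeta_t^2\mid Z)\le C(1+1/\lambda_t)=o(m).\tag{7}$$
On $\mathcal A_t$ we may thus replace $M_t$ by $M_t^\circ$, and then $\zeta_t$ by 1. With $R(x)=\int_x^\infty K-\mathbf 1\{x\le0\}$, formula (5) gives
$$E\{-\eta_t'(Z_t-G_t)^2\}\le\kappa_t(\|R\|^2+\|L\|^2)+o(1/m).$$

*The term $T_2$.* This vanishes for gamma responses. For Poisson responses,
$$E(G_t\eta_t)=E[\chi_t\{F(M_t)-F(M_t^\circ)\}\eta_t].$$
The integrand is bounded in absolute value by $Cm^{-1}\eta_t^2/\kappa_t^2$, and equals $b_{t0}\eta_t^2/\kappa_t^2$ on $\mathcal G_t\cap\mathcal A_t$. Hence $E(G_t\eta_t)=\kappa_tL(0)+o(1/m)$.

*The term $T_3$.* The formula for $f$ gives
$$-v^\top\nabla^2\log f\,v\le\sum_{t<n}(v_{t+1}-\sqrt\rho v_t)^2+\varepsilon v_1^2+C\Big(\frac{v_1^2}{Z_1^2}+\frac{v_n^2}{Z_n^2}\Big)+C\sum_{t<n}\frac{v_t^2/Z_t^2+v_{t+1}^2/Z_{t+1}^2}{1+Z_tZ_{t+1}}.$$
By Step 3, everything after the first sum has expectation $O(1+n/z_0^2)=o(n/m)$. In the first sum write
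$$v_{t+1}-\sqrt\rho v_t=g_{t+1}(G_{t+1}-G_t)+(g_{t+1}-\sqrt\rho g_t)G_t.$$
Since $\|G_t\|_2=O(m)$, the expected squares of the last terms add up to
$$O(m^2/n+n/m^2).\tag{8}$$

In $M_{t+1}-M_t$, the coefficients of $Z_{t+j}$ sum to zero and equal $-\kappa_t^2K'(\kappa_tj)+o(m^{-2})$. Those of $e_{t+j}$ equal $-\kappa_t^2L'(\kappa_tj)+o(m^{-2})$. Hence $\|M_{t+1}-M_t\|_4=O(m^{-1/2})$, and $\mathcal A_t^c$ contributes $o(1/m)$ because $F$ is Lipschitz. By (5),
$$E(G_{t+1}-G_t)^2\le\kappa_t(\|K\|^2+\|L'\|^2)+o(1/m).$$

*The term $T_4$.* On $\mathcal G_t$,
$$\partial_sG_t=F'(M_t)(c_{t,s-t}-b_{t,s-t}\zeta_s),$$
where the last term is absent for gamma responses. The term $s=t$ is $o(1/m)$ by (7). For $s\ne t$, the variables $\zeta_s$ and $\zeta_t$ are nonnegative and conditionally independent with mean 1. Therefore $\mathcal A_t^c$ contributes $O(\pi_m/m)$, and
$$\sum_sg_sg_tE(\partial_sG_t\,\partial_tG_s)=g_t^2\kappa_t\|K-L\|^2+o(1/m).$$

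*Step 5: conclusion.* Summing gives $I_n(g)\le C(n/m+m^2/n)$. Together with $I_n(g)\le Cn$, this proves (a).

Under the assumptions of (b), the quantity (8) is $o(n/m)$. Hence $4I_n(g)\le\mathcal J\sum_tg_t^2\kappa_t+o(n/m)$, where
$$\mathcal J=\|R\|^2+\|L\|^2+2L(0)+\|K\|^2+\|L'\|^2+\|K-L\|^2.$$
In terms of Fourier transforms,
$$\mathcal J=\frac1{2\pi}\int\Big\{\frac{(1-\widehat K)^2}{\omega^2}+(1+\omega^2)\widehat L^2+2\widehat L+\widehat K^2+(\widehat K-\widehat L)^2\Big\}d\omega.$$

Consider $K(x)=(|x|+1)e^{-|x|}/4$ and $L(x)=(|x|-1)e^{-|x|}/4$. With $y=(1+\omega^2)^{-1}$, their transforms are $y^2$ and $y^2-y$. The integrand reduces to $2y^2$, so $\mathcal J=1/2$. Truncating, mollifying and renormalising gives admissible pairs with $\mathcal J$ arbitrarily close to $1/2$. This proves (b). ∎

**Theorem 3.2.** *Fix a point of $\mathcal K$ with $\theta$ interior to $\Theta$. Let $r=r_L$ under LNAR and $r=r_G$ under GAR, assuming $\sigma^2<1$ for gamma responses under GAR. There is $c>0$ such that, for all $n$, all $\rho\in(0,1)$ and every estimator $T$,*
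$$\max_{\theta'\in\{\theta,\,\theta+2cr\}}P_{\theta'}(|T-\theta'|\ge cr)\ge1/3.$$
*The estimator may use the true values of all other parameters.*

*Proof.* It suffices to make the total variation distance between the two laws of $Y$ at most $1/3$. Under GAR, this distance is at most half the integral, over $[\theta,\theta+2cr]$, of the square root of the Fisher information. Theorem 3.1(a), with $g=\partial_\theta\log h_\theta$, bounds it by $Cc$.

Under LNAR, changing $\theta$ by $\tau$ shifts $\log\lambda_t$ by an amount $d_t$ with $|d_t|\le C|\tau|$ and $|d_t-d_{t-1}|\le C|\tau|/n$. The Kullback–Leibler divergence between the laws of $(\lambda_t)$ is
$$\frac1{2\sigma^2}\Big\{d_1^2+\sum_{t>1}\frac{(d_t-\rho d_{t-1})^2}{1-\rho^2}\Big\}\le C\tau^2\{n\varepsilon+(n\varepsilon)^{-1}\}.$$
The divergence between the laws of $(\nu,Y)$ is at most $Cn\tau^2$. Both bound the divergence between the laws of $Y$, which is therefore at most $C\tau^2r_L^{-2}$. Pinsker's inequality completes the proof. ∎

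## 4 Estimators attaining the bounds

Given points $s_b\in[0,1]$, weights $A_b\ge0$ and responses $Q_b$, for $B$ values of $b$, put
$$\Gamma(\theta)=\frac{\sum s_bh_\theta(s_b)A_b}{\sum h_\theta(s_b)A_b},\qquad\theta(Q,A)=\operatorname*{argmin}_{\theta'\in\Theta}\Big|\Gamma(\theta')-\frac{\sum s_bQ_b}{\sum Q_b}\Big|.$$
We assign an arbitrary value in $\Theta$ when this is undefined.

The GLM score equations are $\sum_t(1,u_t)(Y_t-\mu_t)=0$. The GLM estimator $\widehat\theta$, restricted to $\Theta$, is therefore $\theta(Y,1)$ with $s_t=u_t$. Our estimator applies the same formula to local fluctuations of the series.

**Lemma 4.1.** *Suppose that $B^{-1}\sum A_b=O_P(1)$, and that $B^{-1}\sum_{s_b\le1/3}A_b$ and $B^{-1}\sum_{s_b\ge2/3}A_b$ are bounded away from zero in probability. Let $\delta\to0$, and let $d>0$, possibly random, satisfy $d+1/d=O_P(1)$ and*
$$B^{-1}\sum s_b^{\,l}\{Q_b-d\,h_\theta(s_b)A_b\}=O_P(\delta),\qquad l=0,1.$$
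*Then $\theta(Q,A)=\theta+O_P(\delta)$ and $\sum Q_b/\sum h_{\theta(Q,A)}(s_b)A_b=d+O_P(\delta)$.*

*Proof.* The assumptions give $\sum s_bQ_b/\sum Q_b=\Gamma(\theta)+O_P(\delta)$. The derivative $\Gamma'(\theta)$ is the covariance of $s$ and $\partial_\theta\log h_\theta(s)$ under weights proportional to $h_\theta(s_b)A_b$. The derivative in $s$ of the latter function is $1$ or $-(1+\theta s)^{-2}$. Thus $|\Gamma'|$ is at least a constant times the weighted variance of $s$. That variance is bounded away from zero in probability, uniformly on $\Theta$, and both claims follow. ∎

**Theorem 4.2.** *Under LNAR and under GAR, $\widehat\theta-\theta=O_P(r_L)$. Under GAR, for each point of $\mathcal K$ with $\theta$ interior to $\Theta$, there is $c>0$ such that $P(|\widehat\theta-\theta|\ge cr_L)\ge c$ for all large $n$ and all $\rho$.*

*Proof.* The first claim is trivial if $r_L$ is bounded below, so let $r_L\to0$. Both processes satisfy
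$$0\le\mathrm{cov}(\nu_s,\nu_t)\le C\rho^{|s-t|},\qquad E(\nu_t-\nu_1)^2\le Cn\varepsilon.$$
Apply Lemma 4.1 with $d=e^\alpha$ if $n\varepsilon\ge1$, and with $d=e^\alpha\nu_1$ otherwise.

For the second claim, put $w_t=\{u_t-\Gamma(\theta)\}\mu_t$ and $X=n^{-1}\sum\{u_t-\Gamma(\theta)\}Y_t$. We have $\sum w_t=0$ and $n^{-1}\sum u_tw_t\ge c$. By Taylor's theorem, $|n^{-1}\sum w_te^{it\omega}|\ge c$ for $\omega$ in some interval $[c_1/n,2c_1/n]$.

The spectral density of $\nu$ is at least $c\varepsilon/(\varepsilon^2+\omega^2)$, and $E\,\mathrm{Var}(X\mid\nu)\ge c/n$. Hence $EX^2\ge cr_L^2$. Expand $E(X\mid\nu)$ in $\nu_1-1,\xi_2,\dots,\xi_n$. Burkholder's inequality and (3) then give $\|X\|_4\le C\|X\|_2$. By the Paley–Zygmund inequality, $P(|X|\ge cr_L)\ge c$.

Either $\widehat\theta$ is an endpoint of $\Theta$, or $|X|\le C\bar Y|\widehat\theta-\theta|$, where $\bar Y$ is the sample mean. Since $E\bar Y\le C$, the claim follows. ∎

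From now on we assume GAR. Divide the sample into $B=\lfloor n/m\rfloor$ blocks of integer length $m$, indexed by $b=0,\dots,B-1$. Put $s_b=bm/n$, $\bar\mu_b=\mu(s_b)$ and $x_b=\nu_{bm}$. Let $\mathcal F_b$ be generated by the latent variables and responses up to time $bm$.

Call $\psi\in\mathbb R^m$ a *contrast* if $\sum\psi_j=\sum j\psi_j=0$ and $|\psi_j|\le Cm^{-1/2}$. Its tail sums are $\Psi_i=\sum_{j\ge i}\psi_j$. For contrasts $\psi$ and $\psi'$, define
$$A_b=\frac1m\sum_{j=1}^mY_{bm+j},\qquad Q_b=\Big(\sum_j\psi_jY_{bm+j}\Big)\Big(\sum_j\psi_j'Y_{bm+j}\Big)-\sum_j\psi_j\psi_j'Y_{bm+j}.$$
For gamma responses we require $\psi$ and $\psi'$ to have disjoint supports.

When $m/n\to0$, these weights $A_b$ meet the conditions of Lemma 4.1. Indeed, any average $\bar\nu$ of the latent variables has $E\bar\nu^{-p}\le E\nu_1^{-p}\le C$ for small $p>0$, by Jensen's inequality.

**Lemma 4.3.** *Suppose that $m^2\varepsilon\le C$ and $m\le Cn^{2/3}$, and put $a=2\sigma^2\varepsilon\sum_i\Psi_i\Psi_i'$. All moments of $Q_b$ and $A_b$ are bounded, and*
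$$E(Q_b-a\bar\mu_bA_b\mid\mathcal F_b)=\bar\mu_b^2\,\Pi(x_b)+O(m/n)(1+x_b^2).\tag{9}$$
*Here $\Pi$ is a polynomial of degree at most two that depends only on $(\psi,\psi',\rho,\sigma^2)$ and has coefficients $O(m\varepsilon)$. With $a^*=a+E\,\Pi(x_0)$ and bounded deterministic $w_b$,*
$$\Big\|B^{-1}\sum_bw_b(Q_b-a^*\bar\mu_bA_b)\Big\|_2\le C\sqrt{m/n}.\tag{10}$$

*Proof.* In both families, $E(Q_b\mid\nu)$ is the product of $\sum\psi_j\lambda_{bm+j}$ and $\sum\psi_j'\lambda_{bm+j}$. With $x=x_b$ and $\bar\nu_j=1+\rho^j(x-1)$,
$$\sum_j\psi_j\lambda_{bm+j}=\sum_j\psi_j\mu_{bm+j}\bar\nu_j+\sum_i\widetilde\Psi_i\xi_{bm+i},\qquad\widetilde\Psi_i=\sum_{j\ge i}\psi_j\mu_{bm+j}\rho^{j-i}.\tag{11}$$
Since $\psi$ annihilates linear functions, the first sum on the right is
$$\bar\mu_b(x-1)\sum_j\psi_j\rho^j+O\Big\{\sqrt m\,\frac mn\Big(\frac mn+m\varepsilon\Big)\Big\}(1+x).$$
The remainder is $O(m/n)(1+x)$. Also $\sum\psi_j\rho^j=O\{\sqrt m(m\varepsilon)^2\}=O\{(m\varepsilon)^{3/2}\}$.

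Next, $\widetilde\Psi_i=\bar\mu_b\Psi_i^\rho+O(m^{3/2}/n)$, where
$$\Psi_i^\rho=\sum_{j\ge i}\psi_j\rho^{j-i}=\Psi_i+O(m^{3/2}\varepsilon).$$
By (3), the conditional covariance of the two martingale parts is
$$\bar\mu_b^2\sigma^2\varepsilon\sum_i\Psi_i^\rho(\Psi')_i^{\rho}(2\rho\bar\nu_{i-1}+\varepsilon)+O(m/n)(1+x).$$
After division by $\bar\mu_b^2$, its main term is $ax$ plus a linear polynomial with coefficients $O(m\varepsilon)$. Finally,
$$E(A_b\mid\mathcal F_b)=\bar\mu_b\,m^{-1}\sum_j\bar\nu_j+O(m/n)(1+x).$$
These expansions give (9). The moment bounds follow from (3), (11) and Burkholder's inequality.

Replacing $a$ by $a^*$ replaces $\Pi$ by a polynomial $\Pi^*$ of the same kind with mean zero, because $E\bar\nu_j=1$. The eigenfunction property gives
$$|\mathrm{cov}\{\Pi^*(x_b),\Pi^*(x_{b'})\}|\le C(m\varepsilon)^2\rho^{m|b-b'|},$$
and these bounds sum to $O(B)$. The conditionally centred summands in (10) are martingale differences with bounded variance, and the remainders are $O(m/n)$ in $L^2$. This proves (10). ∎

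We now define the estimator. Let $m$ range over $6,12,24,\dots$ with $m\le n^{2/3}$. On the six equal parts of a block, let $\sqrt m\,\psi$ and $\sqrt m\,\psi'$ take the constant values
$$(1,0,-2,0,1,0)\qquad\text{and}\qquad(0,1,0,-2,0,1).$$
Direct summation gives $\sum\Psi_i\Psi_i'=m^2/216$.

Let $\bar Q(m)=B^{-1}\sum Q_b$, and let $\widehat m$ be the smallest $m$ with $\bar Q(m)\ge1$. Put $\widetilde\theta=\theta(Q,A)$, computed with block length $\widehat m$. If no such $m$ exists, put $\widetilde\theta=\widehat\theta$.

**Theorem 4.4.** *Under GAR, for both families, $\widetilde\theta-\theta=O_P(r_G)$ uniformly over $\mathcal K\times(0,1)$.*

*Proof.* First let $\varepsilon\to0$, and fix a large $H$. The variable $\Xi=n^{-1}\sum\mu_tY_t$ satisfies $\Xi+1/\Xi=O_P(1)$. By Lemma 4.3, for grid values $m\le H\varepsilon^{-1/2}$,
$$E\big|\bar Q(m)-\sigma^2\varepsilon m^2\Xi/108\big|=O(\sqrt{m/n}+m\varepsilon).$$
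Because the grid is geometric, these errors sum to $o(1)$.

Consider the event that $\bar Q(m)<1$ for all grid values below $H^{-1}\varepsilon^{-1/2}$, and $\bar Q(m)\ge1$ for all grid values in $[H/2,H]\varepsilon^{-1/2}$. Its limiting probability is arbitrarily close to one when $H$ is large. On this event, one of two cases occurs.

- The value $\widehat m$ exists and lies in $[H^{-1},H]\varepsilon^{-1/2}$. This leaves boundedly many deterministic block lengths, each with $a^*\asymp1$. By (10) and Lemma 4.1 with $d=e^\alpha a^*$, each gives an error $O_P\{(n\sqrt\varepsilon)^{-1/2}\}$. This is $O_P(r_G)$, because $\widehat m\le n^{2/3}$ forces $\varepsilon\ge H^{-2}n^{-4/3}$.
- The value $\widehat m$ does not exist, and $H\varepsilon^{-1/2}>n^{2/3}$. Then $r_L=O(r_G)$, and Theorem 4.2 applies.

Now let $\varepsilon$ be bounded below, so that $r_G\asymp r_L\asymp n^{-1/2}$. In (11), the first sum on the right is $O(m^{-1/2})(1+x)$, and $\widetilde\Psi_i=O(m^{-1/2})$. Moreover,
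$$|\mathrm{cov}(\nu_{bm+i},\nu_{bm+j}\mid\mathcal F_b)|\le C(1+x)\rho^{|i-j|}.$$
The two supports are disjoint unions of three intervals each, so $E(Q_b\mid\mathcal F_b)=O(1/m)(1+x^2)$. Hence $\|\bar Q(m)\|_2\le C(1/m+\sqrt{m/n})$. The probability that $\widehat m$ exists and exceeds $H$ is therefore at most $C/H+o(1)$.

For each fixed $m$, Lemma 4.3 applies, and we may assume that $a^*$ converges. If the limit is not positive, then $P(\widehat m=m)\to0$. If it is positive, Lemma 4.1 gives an error $O_P(n^{-1/2})$. When $\widehat m$ does not exist, Theorem 4.2 gives the same rate. ∎

The function $n\sqrt\varepsilon+(n\varepsilon)^{-1}$ has a minimum of order $n^{1/3}$, attained at $\varepsilon\asymp n^{-4/3}$. In contrast, $r_L\asymp1$ at $\varepsilon=1/n$. Theorems 3.2, 4.2 and 4.4 therefore give the following.

**Corollary 4.5.** *Let $\Theta$ have nonempty interior. Under GAR, with $\sigma^2<1$ for gamma responses, the minimax rate in probability for $\theta$ over $\mathcal K\times(0,1)$ is $n^{-1/6}$, and the GLM estimator is not uniformly consistent. Under LNAR, no estimator of $\theta$ is uniformly consistent.*

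## 5 The exact constant for Poisson responses

Consider Poisson responses under GAR. Fix $\sigma^2$ and an interior value $\boldsymbol\beta^*$, with mean function $\mu^*$. Put $\delta_n=(n\sqrt\varepsilon)^{-1/2}$ and
$$\bar u=\frac{\int_0^1u\sqrt{\mu^*(u)}\,du}{\int_0^1\sqrt{\mu^*(u)}\,du},\qquad V=\frac{8}{\sqrt{2\sigma^2}\int_0^1(u-\bar u)^2\sqrt{\mu^*(u)}\,du}.$$
The local risk of an estimator $T$ of $\beta_1$ is
$$\mathcal R_n(T,N)=\sup_{\|\boldsymbol\beta-\boldsymbol\beta^*\|_\infty\le N\delta_n}E_{\boldsymbol\beta}\min\{\delta_n^{-2}(T-\beta_1)^2,\,4N^2\}.$$

**Theorem 5.1.** *Let $\varepsilon\to0$ and $n^{4/3}\varepsilon\to\infty$.*

*(a) For every $N>0$,*
$$\Big(\frac1V+\frac{\pi^2}{N^2}\Big)^{-1}\le\liminf_n\inf_T\mathcal R_n(T,N)\le\limsup_n\inf_T\mathcal R_n(T,N)\le V.$$
*Letting $N\to\infty$, the local asymptotic minimax risk is exactly $V$.*

*(b) Suppose also that $\varepsilon=o(n^{-2/3})$. For all $N,\eta>0$, there is a randomised estimator that uses no knowledge of $\boldsymbol\beta^*$, $\rho$ or $\sigma^2$ beyond $\mathcal K$ and satisfies $\limsup_n\mathcal R_n(T,N)\le V+\eta$.*

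*Proof. Lower bound.* Take $\boldsymbol\beta=\boldsymbol\beta^*+\tau(-\bar u,1)^\top$ with $|\tau|\le N\delta_n$. Projecting $T$ onto $[\beta_1^*-N\delta_n,\beta_1^*+N\delta_n]$ makes its normalised squared error no larger than the truncated loss.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the prior information. The first is at most $\delta_n^{-2}\{1/V+o(1)\}$, by Theorem 3.1(b) with $g(u)=u-\bar u$. For the squared-cosine prior on $\tau$, the second is $\pi^2/(N\delta_n)^2$. This proves the lower bound.

*Construction of the estimator.* Fix $H>0$, an integer $J$ and $\tau>0$. Write $\vartheta=(\vartheta_0,\vartheta_1)^\top=(\beta_0+\log(2\sigma^2\varepsilon),\beta_1)^\top$. For now, suppose that we have an estimator $\widetilde\vartheta=\vartheta+O_P(\delta_n)$ and a deterministic block length with $H/3\le me^{\vartheta_0/2}\le3H$.

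The vectors with entries $\sqrt{2/m}\cos\{\pi j(i-\frac12)/m\}$, for $j=1,\dots,J+1$, are orthonormal, and the entries of each sum to zero. Their tail sums are orthogonal, with squared norms $\{2\sin(\pi j/2m)\}^{-2}$. Restrict the quadratic form $\psi\mapsto\sum\Psi_i^2$ to the subspace of their span on which $\sum i\psi_i=0$, and diagonalise it. This gives $J$ orthonormal contrasts $\psi^1,\dots,\psi^J$ with orthogonal tail sums. By eigenvalue interlacing, the squared norms $\ell_j$ of these tail sums satisfy
$$\frac{m^2}{\pi^2(j+1)^2}\le\ell_j\le m^2.\tag{12}$$

Let $Q_{bj}$ be $Q_b$ with $\psi=\psi'=\psi^j$. Put $\mathbf z_b=(1,s_b)^\top$ and $q_{bj}=\ell_j\exp(\vartheta^\top\mathbf z_b)$, and define
$$U(\vartheta)=\frac1B\sum_{b\ge1}\sum_{j\le J}\mathbf z_b\,\frac{q_{bj}}{(1+q_{bj})^2}\,\frac{Q_{bj}-q_{bj}A_b}{A_{b-1}+\tau},\qquad\Sigma(\vartheta)=\frac1B\sum_{b\ge1}\sum_{j\le J}\mathbf z_b\mathbf z_b^\top\frac{q_{bj}^2}{(1+q_{bj})^2}.$$
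Our estimator is the second coordinate of $\check\vartheta=\widetilde\vartheta+\Sigma(\widetilde\vartheta)^{-1}U(\widetilde\vartheta)$.

*Its risk when $\varepsilon=o(n^{-2/3})$.* At the true parameter, $q_{bj}$ is the quantity $a\bar\mu_b$ in (9). Hence $U(\vartheta)$ is an average of martingale differences plus a remainder of $L^1$ norm $O(m\varepsilon+m/n)=o(\delta_n)$.

Condition on $x_b=x$, and follow a subsequence along which $\bar\mu_b$ and the $q_{bj}$ converge. Within the block, $\nu_{bm+i}\to x$ in $L^2$, uniformly in $i$. Apply the martingale central limit theorem to (11) and the response errors; the Lyapunov condition follows from (3). The sums $\sum_i\psi_i^jY_{bm+i}$ are then asymptotically independent centred normal variables with variances $\bar\mu_bx(1+q_{bj})$.

Moreover, $A_b$, $A_{b-1}$ and $\sum_i(\psi_i^j)^2Y_{bm+i}$ all equal $\bar\mu_bx_b+o_P(1)$. Thus the variables $Q_{bj}-q_{bj}A_b$ are, in the limit, conditionally uncorrelated with variances $2\bar\mu_b^2x_b^2(1+q_{bj})^2$. All moments are bounded, so the martingale part of $\sqrt B\,U(\vartheta)$ has covariance at most $2\Sigma+o(1)$.

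In the derivative $\dot U(\vartheta)$, the terms containing $Q_{bj}-q_{bj}A_b$ are $o(1)$ in $L^1$. Consequently,
$$\limsup_nE\|\dot U(\vartheta)+\Sigma\|\le C\,E\{\tau/(\tau+c\nu_1)\}.$$
The right side tends to zero with $\tau$, uniformly over $\mathcal K$. The second derivatives of $U$ are $O_P(1)$ near $\vartheta$, and $\Sigma^{-1}$ is bounded by (12). Taylor's theorem gives
$$\sqrt B(\check\vartheta-\vartheta)=\Sigma^{-1}\sqrt B\,U(\vartheta)+\Delta_n,$$
where $\Delta_n\to0$ in probability as $n\to\infty$ and then $\tau\to0$. The truncated risk is therefore asymptotically at most $2m\sqrt\varepsilon\,(\Sigma^{-1})_{22}$, up to a term that vanishes with $\tau$.

With $\kappa=(2\sigma^2\varepsilon\bar\mu_b)^{1/2}$, inequality (12) gives
$$\sum_{j\le J}\frac{q_{bj}^2}{(1+q_{bj})^2}\ge\sum_{j=2}^{J+1}\Big(1+\frac{\pi^2j^2}{m^2\kappa^2}\Big)^{-2}.$$
The right side is asymptotic to $m\kappa/4$ as $H\to\infty$ and $J/H\to\infty$. Hence, up to a factor arbitrarily close to one,
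$$\frac{\Sigma}{2m\sqrt\varepsilon}\ge\frac{\sqrt{2\sigma^2}}8\int_0^1(1,u)^\top(1,u)\sqrt{\mu^*(u)}\,du.$$
The inverse of the matrix on the right has $(2,2)$ entry $V$. Choosing $H$, $J$ and $\tau$ in this order makes the limiting risk at most $V+\eta$.

*Completion of (b).* By the proof of Theorem 4.4, $\widehat m$ exists with probability tending to one. Use that block length and the six-part contrasts, and set
$$\widetilde\vartheta_1=\widetilde\theta,\qquad\widetilde\vartheta_0=\log\frac{216\sum Q_b}{\widehat m^2\sum h_{\widetilde\theta}(s_b)A_b}.$$
Lemmas 4.1 and 4.3 give $\widetilde\vartheta-\vartheta=O_P(\delta_n+\sqrt\varepsilon)=O_P(\delta_n)$.

For the second stage, take $\log_2m=\lfloor\log_2(He^{-\widetilde\vartheta_0/2})+\Upsilon\rfloor$, where $\Upsilon$ is an independent uniform variable on $[0,1]$. With probability tending to one, this equals the value computed from $\vartheta_0$, which is deterministic given $\Upsilon$. This proves (b).

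*Completion of (a).* The condition $\varepsilon=o(n^{-2/3})$ was used only for the preliminary estimator and for the polynomial in (9). In (a), the estimator may use $\boldsymbol\beta^*$, $\rho$ and $\sigma^2$. We therefore take $\widetilde\vartheta$ to be the value of $\vartheta$ at $\boldsymbol\beta^*$, and compute $m$ from it.

The conditional means of $1$, $Y_{bm+1}$ and $Y_{bm+1}(Y_{bm+1}-1)$ given $\mathcal F_b$ are polynomials in $x_b$ of degrees 0, 1 and 2. Their coefficients are bounded, and their leading coefficients are bounded away from zero. Some linear combination of these three variables, with coefficients $O(m\varepsilon)$, thus has conditional mean $\bar\mu_b^2\Pi(x_b)$ under $\boldsymbol\beta^*$.

Subtract this combination from $Q_{bj}$. The limiting covariances are unchanged, and the remainder in $U(\vartheta)$ becomes $O(m\varepsilon\delta_n+m/n)=o(\delta_n)$ throughout the neighbourhood. The risk bound therefore holds on the whole range. Letting $\eta\to0$ proves (a). ∎

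## 6 Concluding remarks

For fixed $\rho$, both rates are of order $n^{-1/2}$, in agreement with Barreto-Souza and Chan (2026). As the latent process becomes persistent, the GLM estimator deteriorates at the same rate under LNAR and GAR. That deterioration is unavoidable under LNAR. Under GAR, the order of the squared error can be reduced by the factor $\sqrt{1-\rho}$ whenever $1-\rho\ge1/n$, and the trend remains consistently estimable at every degree of persistence.

The gain relies on the conditional variance (3), and Theorem 3.2 shows that no method retains it under LNAR. The choice between the two latent processes therefore matters far more than their similar GLM standard errors suggest. We have not treated seasonal covariates, the exact constant for gamma responses, or the GAR lower bound for gamma responses with $\sigma^2\ge1$.

## References

Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

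Barreto-Souza, W. and Chan, N. H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. *Scandinavian Journal of Statistics* **51**.

Barreto-Souza, W. and Chan, N. H. (2026). Generalised linear models driven by latent processes: asymptotic theory and applications. arXiv:2602.16540.

Barreto-Souza, W. and Ombao, H. (2022). The negative binomial process: a tractable model with composite likelihood-based inference. *Scandinavian Journal of Statistics* **49**.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Annals of Statistics* **42**.

Canjels, E. and Watson, M. W. (1997). Estimating deterministic trends in the presence of serially correlated errors. *Review of Economics and Statistics* **79**.

Davis, R. A., Dunsmuir, W. T. M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. *Biometrika* **87**.

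Davis, R. A. and Wu, R. (2009). A negative binomial model for time series of counts. *Biometrika* **96**.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors, I and II. *ESAIM: Probability and Statistics* **5**.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7**.

Gouriéroux, C. and Jasiak, J. (2006). Autoregressive gamma processes. *Journal of Forecasting* **25**.

Ogihara, T. (2018). Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. *Bernoulli* **24**. arXiv:1412.8173.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics* **39**.

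Sim, C. H. (1990). First-order autoregressive models for gamma and exponential processes. *Journal of Applied Probability* **27**.

Stoltenberg, E. A., Mykland, P. A. and Zhang, L. (2022). A CLT for second difference estimators with an application to volatility and intensity. *Annals of Statistics* **50**. arXiv:1903.09873.

Xiao, Z. (2001). Likelihood-based inference in trending time series with a root near unity. *Econometric Theory* **17**.

Zeger, S. L. (1988). A regression model for time series of counts. *Biometrika* **75**.
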